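# The Price of Diversity: Initializing Services Without Preference Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider offers $k$ services, and each user takes the one with the smallest personal loss. Initialization schemes in the style of $k$-means++ approximate the globally optimal total loss, but they rely on *preference queries*, in which selected users disclose their ideal service. We study the problem without such queries, under two constraints. (i) *Feedback on existing services:* each user visits once and can only react to services built before the visit. (ii) *No common geometry:* each user has an unknown convex loss of their own, with condition number at most $\kappa$.

We prove that the number of visits and services that is necessary and sufficient is $k^{\Theta(\sqrt\kappa)}$. Our algorithm attains an $O(\kappa)$ approximation, up to additive error $\delta$, at cost $k^{O(\sqrt\kappa)}\,d\,\mathrm{poly}(1/\delta)$ in dimension $d$. It uses only choices and one noisy loss per visitor. Conversely, for $k\ge\kappa$, every algorithm with any finite ratio has cost $k^{\Omega(\sqrt\kappa)}$, even if visitors reveal exact losses and gradients at all existing services. Improving the ratio $O(\kappa)$ by more than a constant factor is NP-hard. The algorithm extends to a fair objective and to linear predictors with heavy-tailed features.

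## 1 Introduction

A provider serves a population $\mathcal P$ of users with $k$ services, each described by a vector in $\mathbb R^d$. User $i$ has a loss $\mathcal L_i$ that vanishes at an ideal service $\phi_i$, and takes the best service on offer. The provider's problem is

$$\operatorname*{minimize}_{\theta_1,\dots,\theta_k\in\mathbb R^d}\quad \mathbb E_{i\sim\mathcal P}\,\min\{\mathcal L_i(\theta_1),\dots,\mathcal L_i(\theta_k)\}.$$

This objective is not convex, so the outcome of training depends on the initialization. Bose, Curmei, Jiang, Morgenstern, Dean, Ratliff and Fazel [6] gave an initialization scheme, AcQUIre, with a global guarantee. It repeatedly samples a user in proportion to their loss, asks for $\phi_i$, and places a service there. For losses with condition number $\kappa$ its ratio is $O(\kappa^2\log k)$.

**Motivation.** The premise of [6] is that a provider learns about users by deploying services. The preference query is an exception to this premise. It extracts a $d$-dimensional vector from one person, either directly or by optimizing a model for that person over many interactions. We ask what initialization costs once the exception is removed. Two obstacles appear.

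- **No individual can be optimized for.** By the time a service has been adjusted to a user's feedback, that user has left.
- **Users with the same ideal point disagree.** Their gradients at a given service can be almost orthogonal, because their losses have different shapes.

**Contributions.**

- We give an algorithm with ratio $O(\kappa)$ whose cost is $k^{O(\sqrt\kappa)}$ times a factor linear in $d$. It assumes no separation between clusters (Theorem 3.1).
- We prove an unconditional lower bound of $k^{\Omega(\sqrt\kappa)}$ for any finite ratio (Theorem 3.2). It holds on instances that $k$ preference queries solve exactly.
- We show that the ratio $O(\kappa)$ is the best possible in polynomial time (Proposition 3.3). It remains attainable, with a larger exponent, if each visitor sees just one short menu (Theorem 3.4).
- For the fair objective with $m$ groups we obtain the ratio $O(\kappa\log m/\log\log m)$ (Corollary 3.5).
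- For linear predictors, one sample per visit and bounded fourth moments suffice (Section 4).

### 1.1 Related Work

**Initialization.** The closest works are [6] and Ding, Chen, Wang and Yin [9]. Both extend $k$-means++ [4] to heterogeneous losses, and [9] shows that $\Theta(\kappa^2\log k)$ is tight for this scheme. Both read the minimizers of selected users. Analyses of noisy seeding, such as [19], perturb the sampling probabilities but still read the sampled points. These schemes are much cheaper than ours, and Theorem 3.2 shows that the difference is unavoidable.

**Learning when users choose.** Dean et al. [8] study how services specialize under retraining. Su and Dean [20] consider a stream of one-time users, as we do, and prove that a stochastic gradient method converges to stationary points. Narang et al. [15] show that the resulting models can be severely overspecialized. These works do not determine how many users a global guarantee requires.

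**Preference learning.** Ideal points, their distribution and the underlying metric can be learned from comparisons or distance measurements under various conditions [7, 21, 23]. In those models all users share one metric.

**Techniques.** We use comparisons as gradient estimates [18], online gradient descent [24] and sensitivity sampling [11]. Splitting a center by a small perturbation goes back to [12]. Choosing too many centers and then reclustering, or adding centers greedily, is standard [1, 10].

Our screening step is inspired by Rothvoß's proof [17] of Lovett's theorem [13] on low-rank matrices, in which random halfspaces amplify a margin $\gamma$ at a cost exponential in $1/\gamma$. In our setting the margin is created adaptively, by training between consecutive halfspaces. The lower bound combines the hiding of random directions [16] with convex interpolation by conjugates [22].

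**Notation and Terminology.** A *menu* is a finite set of services. We write $\mathcal L_i(\Theta)=\min_{\theta\in\Theta}\mathcal L_i(\theta)$ and $\mathcal L(\Theta)=\mathbb E_i\,\mathcal L_i(\Theta)$. Norms are Euclidean, $x_+=\max\{x,0\}$, and all implicit constants are absolute. Running times count arithmetic operations. Throughout, $k\ge2$ and $0<\delta<1/2$.

## 2 Problem Setup

**Assumption 2.1 (Bounded diversity).** Each $\mathcal L_i:\mathbb R^d\to[0,\infty)$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and vanishes at a point $\phi_i$ with $\|\phi_i\|\le1$.

The provider knows $\kappa$ and nothing else about the losses. The case $\kappa=1$ is $k$-means. Other examples are squared Mahalanobis distances and the excess risk of regularized logistic regression. The approximate triangle inequalities of [6] hold with $c_{ij}=1/(2\kappa)$.

We use the following standard consequences, valid for $f=\mathcal L_i$ and all $z,v$:

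$$\tfrac12\|z-\phi_i\|^2\le f(z)\le\tfrac\kappa2\|z-\phi_i\|^2,\qquad 2f(z)\le\|\nabla f(z)\|^2\le2\kappa f(z),\tag{1}$$

$$\|z-v\|\le\sqrt{2f(z)}+\sqrt{2f(v)},\qquad f(z)\le2f(v)+\kappa\|z-v\|^2.\tag{2}$$

**Objective.** Let $\mathrm{OPT}$ be the minimum of $\mathcal L$ over menus of at most $k$ services. Let $\mathbb B$ be the ball of radius $\rho=2\sqrt\kappa$ around the origin. By (1), every user prefers the origin to any point outside $\mathbb B$. We may therefore fix an optimal menu $\{v_1,\dots,v_k\}\subset\mathbb B$.

**Definition 2.2 (Visits and cost).** Between visits, the provider may build any services. In a visit, a fresh user $i\sim\mathcal P$ is shown menus of services that have already been built. The user picks a loss-minimizing service from each menu, breaking ties by a fixed rule. The user also reports a rating $Y$ for the first menu, and then leaves. The *cost* of an algorithm is the number of visits plus the number of services built.

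**Assumption 2.3 (Noisy ratings).** Let the first menu be $\Theta\subset\mathbb B$. Conditionally on everything the provider has seen or drawn before the visit, $\mathbb E[Y\mid i]=\mathcal L_i(\Theta)$ and $\mathbb E[Y^2]\le\sigma^2$, for a known $\sigma\ge1$.

## 3 Algorithm & Main Results

A *question* $(z,\xi)$ is the menu $\{z,z+\eta\xi\}$, for a small $\eta$. The answer is $s_i(z,\xi)=+1$ if user $i$ picks $z$, and $-1$ otherwise. Our algorithm replaces the single user queried by AcQUIre with a *cohort*, which consists of all users who give prescribed answers to a short list of questions. Membership can be tested on every new visitor, so a cohort can be studied for as long as necessary.

Let $\varepsilon=c\delta/\kappa$ for a small constant $c$, and let $\gamma=1/(10\sqrt\kappa)$ and $q=\lceil102/\gamma\rceil$. Given $\alpha,r_0\in(0,1)$, set

$$D=\Big\lceil q\log_2\frac1\alpha\Big\rceil+1,\qquad \beta=\frac{\gamma\alpha^{2q}}{256},\qquad \eta=\frac{10^{-10}r_0}{\kappa^3d},$$

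$$T=\Big\lceil d\Big(\frac{48\rho\sigma}{\gamma r_0\varepsilon\alpha^q}\Big)^2\Big\rceil,\qquad \lambda=\frac{\rho}{\sigma\sqrt{dT}}.$$

> **Algorithm 1: Screen$(\Theta,\alpha,r_0)$**
>
> Let $U_0$ be the set of all users. For $t=0,\dots,D-1$:
>
> 1. **Training.** Set $x_1=0$. For $n=1,\dots,T$, draw $\xi\sim N(0,I_d)$. A new visitor $i$ rates $\Theta$, answers the $t$ stored questions, and answers $(x_n,\xi)$. Let $x_{n+1}$ be the projection of $x_n-\lambda g_n$ onto $\mathbb B$, where
> $$g_n=Y\,\mathbf 1[i\in U_t]\,s_i(x_n,\xi)\,\xi.$$
> 2. **New service.** Let $\bar x$ be the mean of $x_1,\dots,x_T$, and let $\bar m$ be the mean of $\|x_n-\bar x\|$. Choose $z_t=x_n$ with probability $\bar\pi_n\propto\|x_n-\bar x\|+\bar m$ (uniformly if $\bar m=0$).
> 3. **Cohort selection.** Draw $\xi_t\sim N(0,I_d)$ and a uniform sign $\omega_t$. Store the question $(z_t,\xi_t)$ and let $U_{t+1}=\{i\in U_t:s_i(z_t,\xi_t)=\omega_t\}$.
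>
> Return $z_0,\dots,z_{D-1}$.

> **Algorithm 2: Initialization by screening**
>
> 1. Set $\Theta=\{0\}$, $\alpha=1/(2k)$ and $r_0=\sqrt\varepsilon/2$.
> 2. Repeat $\lceil(2/\beta)\ln(\kappa/(\varepsilon\delta))\rceil$ times: add the output of Screen$(\Theta,\alpha,r_0)$ to $\Theta$.
> 3. Record the choices from $\Theta$ of $O(|\Theta|\kappa^2\varepsilon^{-2}\log(1/\delta))$ visitors.
> 4. Return a constant-factor Euclidean $k$-means solution for the recorded choices.

The last step takes polynomial time in any dimension [2].

**Theorem 3.1.** *Under Assumptions 2.1 and 2.3, with probability at least $1-\delta$, Algorithm 2 returns $k$ services $\Theta_k$ with*

$$\mathcal L(\Theta_k)\le O(\kappa)\cdot\mathrm{OPT}+\delta.$$

*Its cost is $k^{O(\sqrt\kappa)}\,d\,\sigma^2\delta^{-3}\log(1/\delta)$, and its running time is polynomial in this bound. Each visitor rates one menu and answers $O(\sqrt\kappa\log k)$ questions.*

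The proof is in Appendix A, and the idea is as follows. While the loss is far from optimal, some $v_j$ would greatly help a group $G$ that carries a $1/(2k)$ share of the loss. Training makes the cohort's mean gradient direction vanish on average. Members of $G$ whom the trained service has not helped still pull towards $v_j$, with strength $\gamma$. Their answers to a random question therefore differ from the cohort's by about $\gamma$. A favorable step multiplies the share of $G$ in the cohort by $1+\Omega(\gamma)$, which can happen only $O(\gamma^{-1}\log k)$ times in a row. Such a run of favorable steps has probability $k^{-O(1/\gamma)}$.

The exponent is optimal.

**Theorem 3.2.** *There are constants $c_0,\kappa_0>0$ such that for all $k\ge\kappa\ge\kappa_0$ the following holds in some dimension $d\le\kappa\ln k$. For every randomized algorithm of cost at most $k^{c_0\sqrt\kappa}$, there is a population satisfying Assumption 2.1 for which*

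$$\mathrm{OPT}=0\qquad\text{and}\qquad\Pr[\mathcal L(\Theta_k)\ge1/4]\ge0.9.$$

*This holds even if every visitor reports the exact loss and gradient at every service built so far.*

The proof is in Appendix B. Every user in the hard population has one of $k$ hidden ideal points. Yet at all services that the provider is likely to build, the user's loss equals a ridge regression loss that does not depend on those points.

**Key characteristics of the bounds.**

(i) The two theorems match. With exact ratings we can take $\sigma=O(\kappa^2)$, so Theorem 3.1 with $\delta=0.1$ solves the hard instances at cost $k^{O(\sqrt\kappa)}$.

(ii) AcQUIre reaches zero loss on the same instances with $k$ preference queries. No algorithm can replace these queries at cost polynomial in $k$, $d$ and $\kappa$.

(iii) The lower bound covers every training method that uses users' losses and gradients at existing models, with any scheme of restarts or extra models.

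(iv) The ratio has no $\log k$ factor, and its dependence on $\kappa$ is optimal in polynomial time, as the next result shows.

**Proposition 3.3.** *There is a constant $c_1>0$ such that, for every fixed integer $\kappa\ge1/c_1$, approximating $\mathrm{OPT}$ within a factor $c_1\kappa$ is NP-hard. This holds for explicitly given quadratic losses, with $k$ and $d$ part of the input.*

**Short menus.** Algorithm 2 temporarily offers a large menu. This can be avoided at the price of a larger ratio or a larger exponent.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.3, each of the following is achievable with probability $1-\delta$, in time polynomial in the stated cost.*

*(a) Loss $O(\kappa^2)\,\mathrm{OPT}+\delta$ at cost $(k\kappa)^{O(\sqrt\kappa)}d\sigma^2\delta^{-3}\log^2(1/\delta)$. Each visitor rates a menu of $O(k\log(\kappa/\delta))$ services and answers $O(\sqrt\kappa\log(k\kappa))$ questions.*

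*(b) Loss $O(\kappa)\,\mathrm{OPT}+\delta$ at cost $(k\kappa/\delta)^{O(\kappa^{3/2}\log(2\kappa))}(d+\sigma^2)$. Each visitor sees a single menu of $O((k+\sqrt\kappa)\log(k\kappa/\delta))$ services and nothing else.*

Part (b) is the plain bandit model, with one choice and one noisy loss per user. The proof is in Appendix C.

**Fair objective.** Suppose there are $m\ge3$ demographic groups, and that the provider can draw visitors from any chosen group. Let $\mathcal L^g$ be the mean loss in group $g$. As in [6], let $\Phi(\Theta)=\max_g\mathcal L^g(\Theta)$, and let $\Phi^*$ be its minimum over $k$ services.

**Corollary 3.5.** *If each group satisfies Assumptions 2.1 and 2.3, then with probability $1-\delta$ one can find $k$ services with*

$$\Phi(\Theta_k)\le O\Big(\frac{\kappa\log m}{\log\log m}\Big)\Phi^*+\delta.$$

*The cost is $O(m\log m)$ times that of Theorem 3.1, and the time is polynomial in the cost.*

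The corresponding ratio in [6] is $O(m\kappa^2\log k)$. The improvement in $m$ comes from the offline algorithm of [14], to which we reduce.

## 4 Linear Predictors with Heavy Tails

Let each $i$ be a subpopulation with features $x$, scores $y=\phi_i^\top x$ and $\|\phi_i\|\le1$. Suppose that $\Sigma_i=\mathbb E[xx^\top]$ satisfies $I\preceq\Sigma_i\preceq\kappa I$. Choices are made by the subpopulation according to its expected loss $\mathcal L_i(\theta)=\frac12\|\theta-\phi_i\|_{\Sigma_i}^2$.

The guarantee of [6] for this model assumes sub-Gaussian features and needs $\Omega(\sqrt N)$ samples from each of $N$ subpopulations. Noisy observations and heavy tails are left open there.

**Corollary 4.1.** *Suppose $\mathbb E\langle u,x\rangle^4\le H$ for all unit vectors $u$ and all subpopulations. Then Theorems 3.1 and 3.4 hold with $\sigma^2=21\kappa^2H$ when the rating is $Y=\frac12(\theta^\top x-y)^2$, computed for the chosen service $\theta$ on one fresh sample. The provider never sees $x$ or $y$.*

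*Proof.* The rating is unbiased. For $\theta\in\mathbb B$ we have $\|\theta-\phi_i\|\le3\sqrt\kappa$, so $\mathbb E[Y^2]\le81\kappa^2H/4$. ∎

## 5 Conclusion

Without preference queries, initialization has polynomial cost for every fixed level of diversity, and the degree of the polynomial in $k$ is $\Theta(\sqrt\kappa)$.

These results concern worst-case complexity. Our constants are far too large for direct use, and we assume that users choose correctly between very similar services. For visitors who see only one menu, we place the exponent between $\sqrt\kappa$ and $\kappa^{3/2}\log\kappa$ without determining it. The losses in Theorem 3.2 are not quadratic, so linear predictors may admit a smaller cost.

## A Proof of Theorem 3.1

For $\xi\sim N(0,I_d)$, define $h_i(z)=\mathbb E_\xi[s_i(z,\xi)\xi]$. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|\mathbb E[\varphi(\xi)\xi]\|^2\le\mathbb E[\varphi(\xi)^2]\tag{3}$$

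for every bounded $\varphi$. In particular, $\|h_i(z)\|\le1$. Write $|x|_0=\max\{\|x\|,r_0\}$.

**Lemma A.1.** *If $\mathcal L_i(z)\ge2\mathcal L_i(v)$ and $\max\{\sqrt{\mathcal L_i(z)},\|z-v\|\}\ge r_0$, then*

$$\langle h_i(z),z-v\rangle\ge\gamma|z-v|_0.$$

*Proof.* Let $f=\mathcal L_i$ and $g=\nabla f(z)$. By (2) and the hypotheses, $|z-v|_0\le(1+\sqrt2)\sqrt{f(z)}$. Hence $\|g\|\ge r_0/2$ by (1). For $u=g/\|g\|$, convexity and (1) give

$$\langle u,z-v\rangle\ge\frac{f(z)/2}{\sqrt{2\kappa f(z)}}\ge\frac{|z-v|_0}{7\sqrt\kappa}.$$

The difference $f(z+\eta\xi)-f(z)$ is within $\kappa\eta^2\|\xi\|^2/2$ of $\eta\langle g,\xi\rangle$. Put $p=10^{-5}/\kappa$. Then $s_i(z,\xi)\ne\operatorname{sign}\langle u,\xi\rangle$ requires $|\langle u,\xi\rangle|\le p^2\|\xi\|^2/d$. This has probability at most

$$\Pr[\|\xi\|^2>d/p]+\Pr[|\langle u,\xi\rangle|\le p]\le2p.$$

Since $\mathbb E[\operatorname{sign}\langle u,\xi\rangle\,\xi]=\sqrt{2/\pi}\,u$, inequality (3) gives $\|h_i(z)-\sqrt{2/\pi}\,u\|\le\sqrt{8p}<0.01/\sqrt\kappa$. Finally, $\sqrt{2/\pi}/7-0.01>0.1$. ∎

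The next lemma says that questions cannot keep distinguishing a group from its cohort. It is the source of the exponent.

**Lemma A.2.** *Let $\nu$ be a probability measure on users, and let $\nu(G)\ge\alpha$. Let $U_0$ be the set of all users and $U_{t+1}=\{i\in U_t:S_t(i)=\omega_t\}$. Here $S_t$ is a random $\pm1$-valued function, and $\omega_t$ is a fresh uniform sign. Let $\mathcal F_t$ be the history up to the determination of $U_t$, and put*

$$\Delta_t=\mathbb E_\nu[S_t\mid U_t\cap G]-\mathbb E_\nu[S_t\mid U_t].$$

*Let $E_t$ be the event that $\nu(U_t\cap G)\ge\alpha^q$ and $\mathbb E[\Delta_t^2\mid\mathcal F_t]<80/q^2$. Then $\Pr[E_t]\ge\alpha^q/4$ for some $t<D$.*

*Proof.* Define

$$\Psi_t=\frac{\nu(U_t\cap G)^q}{\nu(U_t)^{q-1}},\qquad X_t=\Psi_t\,\mathbf 1[\Psi_t\ge\alpha^q],$$

with $0/0=0$. Then $\Psi_t\le\nu(U_t\cap G)\le1$ and $X_0\ge\alpha^q$.

Fix a history with $X_t>0$, and fix $S_t$. Let $P_\pm$ and $Q_\pm$ be the probabilities of $S_t=\pm1$ under $\nu(\cdot\mid U_t)$ and $\nu(\cdot\mid U_t\cap G)$, respectively. Omitting terms with $P_\pm=0$,

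$$\mathbb E_{\omega_t}\Psi_{t+1}=\frac{\Psi_t}2\sum_\pm P_\pm\Big(\frac{Q_\pm}{P_\pm}\Big)^q.$$

Apply $(1+x)^q\ge1+qx+\binom q2x_+^2$, valid for $x\ge-1$, to $x=Q_\pm/P_\pm-1$. The linear terms cancel. For one of the signs, $Q_\pm-P_\pm=|\Delta_t|/2$, and so $P_\pm x_+^2\ge\Delta_t^2/4$. As $\binom q2\ge q^2/4$, we obtain

$$\mathbb E_{\omega_t}\Psi_{t+1}\ge\frac{\Psi_t}2\Big(1+\frac{q^2\Delta_t^2}{16}\Big).$$

If $X_t>0$ and $E_t$ fails, then $\mathbb E[\Delta_t^2\mid\mathcal F_t]\ge80/q^2$. In that case $\mathbb E[X_{t+1}\mid\mathcal F_t]\ge3X_t-\alpha^q\ge2X_t$. Since $X_t\le1$,

$$\mathbb EX_{t+1}\ge2\big(\mathbb EX_t-\Pr[E_t]\big).$$

Suppose $\Pr[E_t]<\alpha^q/4$ for all $t<D$. Then $\mathbb EX_t-\alpha^q/2$ at least doubles in each step. This gives $\mathbb EX_D>2^{D-1}\alpha^q\ge1$, a contradiction. ∎

**Lemma A.3.** *Let $\Theta\subset\mathbb B$ satisfy $\mathcal L(\Theta)\ge\varepsilon$, and let $\nu$ have density $\mathcal L_i(\Theta)/\mathcal L(\Theta)$ with respect to $\mathcal P$. Let $v\in\mathbb B$ and $\nu(G)\ge\alpha$, and define*

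$$H(z)=\{i\in G:\langle h_i(z),z-v\rangle<\gamma|z-v|_0\}.$$

*Then the output of Screen$(\Theta,\alpha,r_0)$ satisfies $\mathbb E\,\nu(H(z_t))\ge\beta$ for some $t<D$.*

*Proof.* Apply Lemma A.2 with $S_t(i)=s_i(z_t,\xi_t)$. Take the index $t$ it provides, and condition on a history in $E_t$. For the iterates of stage $t$, put

$$a_n=\mathbb E_\nu[h_i(x_n)\mid U_t\cap G],\quad b_n=\mathbb E_\nu[h_i(x_n)\mid U_t],\quad y_n=\nu(H(x_n)\mid U_t\cap G).$$

*Training.* Given the earlier steps, $g_n$ has mean $\mathcal L(\Theta)\nu(U_t)b_n$ and satisfies $\mathbb E\|g_n\|^2\le\sigma^2d$. Projected gradient descent obeys

$$\sum_n\langle g_n,x_n-v\rangle\le\frac{\rho^2}{2\lambda}+\frac\lambda2\sum_n\|g_n\|^2,$$

and the right side has expectation at most $\rho\sigma\sqrt{dT}$. Replacing each $g_n$ on the left by its conditional mean adds a martingale of $L^2$ norm at most $2\rho\sigma\sqrt{dT}$. So $\mathcal R=\frac1T\sum_n\langle b_n,x_n-v\rangle$ satisfies

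$$\mathbb E\mathcal R_+\le\frac{3\rho\sigma\sqrt{d/T}}{\varepsilon\alpha^q}\le\frac{\gamma r_0}{16}.$$

Hence $\mathcal R\le\gamma r_0/4$ with probability at least $3/4$.

*Sampling an iterate.* Let $M\ge r_0$ be the mean of $|x_n-v|_0$, and let $\pi_n=|x_n-v|_0/(TM)$. We have $\|\bar x-v\|\le M$. Therefore $\bar m\le2M$ and $|x_n-v|_0\le\|x_n-\bar x\|+M$. It follows that

$$\pi_n\le\frac{2\|x_n-\bar x\|}{T\bar m}+\frac1T\le4\bar\pi_n.$$

If $\bar m=0$, both distributions are uniform, so $\pi_n\le4\bar\pi_n$ still holds.

*Two alternatives.* By the definition of $H$ and the bound $\|h_i\|\le1$,

$$\langle a_n,x_n-v\rangle\ge(\gamma-2y_n)|x_n-v|_0.$$

Subtract $\langle b_n,x_n-v\rangle$, sum over $n$, and divide by $TM$. When $\mathcal R\le\gamma r_0/4$, this gives

$$\sum_n\pi_n\|a_n-b_n\|+2\sum_n\pi_ny_n\ge\frac{3\gamma}4.$$

So with probability at least $3/4$, either (I) $\sum_n\pi_n\|a_n-b_n\|\ge\gamma/4$ or (II) $\sum_n\pi_ny_n\ge\gamma/4$.

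Under (I), inequality (3) and Jensen's inequality show that the mean of $\Delta_t^2$ over $z_t$ and $\xi_t$ is at least

$$\sum_n\bar\pi_n\|a_n-b_n\|^2\ge\gamma^2/64.$$

If (I) had probability at least $1/2$, then $\mathbb E[\Delta_t^2\mid\mathcal F_t]\ge\gamma^2/128\ge80/q^2$, contradicting $E_t$. Thus (II) has probability at least $1/4$.

Under (II), the mean of $\nu(H(z_t))$ over $z_t$ is at least $\alpha^q\sum_n\bar\pi_ny_n\ge\alpha^q\gamma/16$. Multiplying by $1/4$ and by $\Pr[E_t]\ge\alpha^q/4$ gives $\beta$. ∎

**Lemma A.4.** *Let $\Theta\subset\mathbb B$, and let $\hat p$ be the empirical distribution of the choices in step 3 of Algorithm 2. Put $\operatorname{cost}(C)=\mathbb E_{x\sim\hat p}\operatorname{dist}(x,C)^2$ and $w=4\mathcal L(\Theta)+32\varepsilon$. With probability at least $1-\delta/2$, every menu $C$ satisfies*

$$\operatorname{cost}(C)\le4\mathcal L(C)+2w,\qquad\mathcal L(C)\le\kappa(\operatorname{cost}(C)+w).$$

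*Consequently, step 4 returns a menu of loss $O(\kappa)(\mathrm{OPT}+\mathcal L(\Theta)+\varepsilon)$.*

*Proof.* With $n$ samples, the expected total variation distance between $\hat p$ and the true choice distribution is at most $\frac12\sqrt{|\Theta|/n}$. By the bounded differences inequality, the distance is at most $\varepsilon/\kappa$ with the stated probability.

Couple $x\sim\hat p$ with $i\sim\mathcal P$ so that $x$ is the choice of $i$ except with probability $\varepsilon/\kappa$. The ball $\mathbb B$ has squared diameter $16\kappa$, so (1) gives $\mathbb E\|x-\phi_i\|^2\le w$. Both inequalities now follow from (1), the triangle inequality and $(a+b)^2\le2a^2+2b^2$. For the last claim, apply the first inequality to the optimal menu and the second to the output. ∎

**Proof of Theorem 3.1.** Suppose the current menu satisfies $\mathcal L(\Theta)\ge8\,\mathrm{OPT}+\varepsilon$. Users with $\mathcal L_i(\Theta)<\max\{4\min_j\mathcal L_i(v_j),\varepsilon/2\}$ contribute at most $4\,\mathrm{OPT}+\varepsilon/2\le\mathcal L(\Theta)/2$ to the loss. So for some $j$, the group

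$$G=\big\{i:\mathcal L_i(\Theta)\ge\max\{4\mathcal L_i(v_j),\varepsilon/2\}\big\}$$

has $\nu(G)\ge1/(2k)=\alpha$.

Apply Lemma A.3 with $v=v_j$. If $i\in G$ and $\mathcal L_i(z)>\mathcal L_i(\Theta)/2$, then the hypotheses of Lemma A.1 hold, so $i\notin H(z)$. Thus $z$ at least halves the loss of every user in $H(z)$. Adding $z$ to the menu lowers $\mathcal L(\Theta)$ by at least a $\nu(H(z))/2$ fraction. One call to Screen therefore lowers it by at least a $\beta/2$ fraction in expectation.

Let $Z_n$ be the loss after $n$ calls if that loss is at least $8\,\mathrm{OPT}+\varepsilon$, and $0$ otherwise. The loss starts at no more than $\kappa/2$ and never increases. Hence $\mathbb EZ_n\le(1-\beta/2)^n\kappa/2$. By Markov's inequality, step 2 ends with

$$\mathcal L(\Theta)<8\,\mathrm{OPT}+\varepsilon\tag{4}$$

with probability at least $1-\delta/2$. Lemma A.4 gives the claimed loss when $c$ is small enough.

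Each call to Screen costs $O(DT)$. We have $D=O(\sqrt\kappa\log k)$, and both $\alpha^{-q}$ and every fixed power of $\kappa$ are $k^{O(\sqrt\kappa)}$. Substituting the parameters gives the stated cost. ∎

**Proof of Corollary 3.5.** Run steps 1–3 for each group, with failure probability $\delta/(2m)$ and the same $\varepsilon$. Each group's own optimum is at most $\Phi^*$. By (4), Lemma A.4 holds for every group $g$ with $w=O(\Phi^*+\varepsilon)$. Therefore some $k$ centers have $\max_g\operatorname{cost}_g=O(\Phi^*+\varepsilon)$. Moving each center to its nearest recorded choice loses at most a factor $4$.

For $m$ weighted point sets in a finite metric space, [14] finds in polynomial time $k$ centers that minimize the largest weighted sum of squared distances within a factor $O(\log m/\log\log m)$. Apply this algorithm, repeated to make its failure probability at most $\delta/2$. The second inequality of Lemma A.4, used in each group, completes the proof. ∎

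## B Proofs of the Lower Bounds

Put $K=\kappa-1$, $b=\sqrt{K/12}$ and $\tau=b^{-1/2}$. Choose $\kappa_0$ so that $b\ge6400$. For a unit vector $u$, let

$$Q_u(\theta)=\tfrac12\big(b\langle u,\theta\rangle-9\big)^2+\tfrac{b+1}2\|\theta\|^2+1.$$

A unit vector $v$ *fits* $u$ if $8\le b\langle u,v\rangle\le10$. A service $\theta$ *misses* a unit vector $w$ if $|\langle w,\theta\rangle|\le\tau\|\theta\|$.

**Lemma B.1.** *If $v$ fits $u$, there is a loss $f_{u,v}$ that satisfies Assumption 2.1 with ideal point $v$ and equals $Q_u$ in a neighborhood of every $\theta$ that misses both $u$ and $v$.*

*Proof.* Define $\psi_2(\theta)=\frac K2\|\theta-v\|^2$ and

$$\psi_1(\theta)=Q_u(\theta)-\tfrac12\|\theta-v\|^2=\tfrac12(b\langle u,\theta\rangle-9)^2+\tfrac b2\|\theta\|^2+\langle v,\theta\rangle+\tfrac12.$$

Both are nonnegative, strongly convex quadratics with Hessian at most $KI$. Their convex conjugates are $1/K$-strongly convex, and so is the maximum of the two conjugates. Hence $\psi=(\max\{\psi_1^*,\psi_2^*\})^*$ is convex with a $K$-Lipschitz gradient.

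The function $\psi$ is the supremum of the affine functions that lie below both $\psi_1$ and $\psi_2$. In particular, $\psi\ge0$ and $\psi(v)=0$. So $f_{u,v}=\psi+\frac12\|\cdot-v\|^2$ satisfies Assumption 2.1.

Let $\ell$ be the tangent plane of $\psi_1$ at $\theta$, with slope $g$. If

$$\ell(v)+\frac{\|g\|^2}{2K}<0,\tag{5}$$

then $\ell\le\psi_2$ everywhere, so $\psi(\theta)=\psi_1(\theta)$ and $f_{u,v}(\theta)=Q_u(\theta)$. Condition (5) is open in $\theta$. It therefore suffices to verify it when $\theta$ misses $u$ and $v$.

Write $r=\|\theta\|$, $s=b\langle u,\theta\rangle$, $e=9-s$ and $p=b\langle u,v\rangle$. Since $\psi_1$ is quadratic,

$$\begin{aligned}\ell(v)&=\psi_1(v)-\tfrac12(p-s)^2-\tfrac b2\|v-\theta\|^2\\&=\tfrac32-\tfrac12e^2-e(p-9)+b\langle v,\theta\rangle-\tfrac b2r^2.\end{aligned}$$

We have $|e(p-9)|\le|e|\le1+e^2/4$ and $b\langle v,\theta\rangle\le\sqrt b\,r\le2+br^2/8$. Thus

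$$\ell(v)\le\tfrac92-\tfrac14e^2-\tfrac38br^2.$$

Also $g=-ebu+b\theta+v$ and $K=12b^2$, so $\|g\|^2/(2K)\le(e^2+br^2+1)/8$. Finally, $s^2\le br^2$ and $e+s=9$. The left side of (5) is therefore at most

$$\tfrac{37}8-\tfrac18(e^2+s^2)\le\tfrac{37}8-\tfrac{81}{16}<0.\qquad∎$$

**Proof of Theorem 3.2.** Let $d=\lfloor b^2\ln k/400\rfloor$, so that $d\ge b^2\ln k/800$. Draw $V=(v_1,\dots,v_k)$ independently and uniformly from the unit sphere.

A user of the population $\mathcal P_V$ is a uniform unit vector $u$. Its loss is $f_{u,v_j}$ for the first $v_j$ that fits $u$, and $\frac12\|\theta-v_1\|^2$ if none fits. Every ideal point belongs to $V$, so $\mathrm{OPT}=0$.

*Two rare events.* By the spherical cap bound [5], a fixed service fails to miss a uniform unit vector with probability at most

$$2e^{-d\tau^2/2}\le2k^{-b/1600}.$$

The inner product $\langle u,v_j\rangle$ has density $c_d(1-t^2)^{(d-3)/2}\le c_d$ and variance $1/d$. Chebyshev's inequality on $[-2/\sqrt d,2/\sqrt d]$ gives $c_d\ge\sqrt d/6$. Using $1-t^2\ge e^{-2t^2}$ for $t\le10/b$, we find that $v_j$ fits a given $u$ with probability at least

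$$\frac2b\cdot\frac{\sqrt d}6\,e^{-100d/b^2}\ge\frac{k^{-1/4}}{85}.$$

Since $k\ge\kappa$, we have $k^{3/4}\ge\frac b4\ln k$. So no $v_j$ fits $u$ with probability at most $\exp(-k^{3/4}/85)\le k^{-b/1600}$.

*A reference run.* Let $N=k^{b/6400}\ge k$. Run the algorithm on visitors whose losses are $Q_{u_1},Q_{u_2},\dots$, for independent uniform $u_n$, and stop it if its cost would exceed $N$. This run is independent of $V$. The services built before visit $n$ are also independent of $u_n$. Consider the following conditions.

- Every service built before visit $n$ misses $u_n$, for every $n$.
- Every service built or returned misses every $v_j$.
- Every $u_n$ is fitted by some $v_j$.

By a union bound, they all hold except with probability

$$(2N^2+4Nk+N)\,k^{-b/1600}\le7N^{-2}\le0.1.$$

*The true run.* Now run the algorithm on $\mathcal P_V$ with the same random bits and the same $u_n$. Under the three conditions, Lemma B.1 and induction on $n$ show that all reported losses and gradients agree with those of the reference run. So the two runs return the same services.

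Each returned $\theta$ misses every $v_j$, and hence

$$\|\theta-v_j\|^2\ge\|\theta\|^2-2\tau\|\theta\|+1\ge1-\tau^2\ge\tfrac12.$$

By (1), every user has loss at least $1/4$. Averaging over $V$ gives a fixed population on which this happens with probability at least $0.9$. Since $b\ge\sqrt\kappa/4$, we may take $c_0=1/25600$. ∎

**Proof of Proposition 3.3.** Vertex cover is APX-hard on cubic graphs [3]. That is, for some $\zeta>0$ it is NP-hard to decide whether a cubic graph has a vertex cover of size $k$ or has none of size at most $(1+\zeta)k$. We may assume $k\ge|E|/3$.

Create one user for each edge $\{x,y\}$. Let $\Lambda_{xy}$ be the line through the standard basis vectors $e_x$ and $e_y$. The user's loss is the quadratic centered at $(e_x+e_y)/2$ with curvature $1$ along $\Lambda_{xy}$ and curvature $\kappa$ in all orthogonal directions. A vertex cover of size $k$ gives $\mathrm{OPT}\le1/4$.

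Lines of disjoint edges are at distance $1$. No point is within $0.4$ of all three lines of a triangle, because its distances to them sum to at least the triangle's height $\sqrt{3/2}$. So the edges whose lines pass within $0.4$ of a given service share a vertex. If no cover of size at most $(1+\zeta)k$ exists, then any $k$ services leave more than $\zeta k\ge\zeta|E|/3$ users with loss at least $0.08\kappa$. In that case $\mathrm{OPT}\ge0.08\,\zeta\kappa/3$. ∎

## C Proof of Theorem 3.4

Let $A=256\kappa$ in part (a) and $A=16$ in part (b). In both parts, let $r_0^2=\varepsilon/(8k\kappa)$. We grow a menu $\Theta\subset\mathbb B$ from $\{0\}$, one service at a time.

Suppose $F=\mathcal L(\Theta)\ge A\cdot\mathrm{OPT}+\varepsilon$. Partition the users into clusters $\mathcal B_j$ according to their choice from the optimal menu, and put

$$p_j=\mathcal P(\mathcal B_j),\qquad F_j=\mathbb E[\mathbf 1_{\mathcal B_j}\mathcal L_i(\Theta)],\qquad O_j=\mathbb E[\mathbf 1_{\mathcal B_j}\mathcal L_i(v_j)].$$

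By averaging, some $j$ has $F_j\ge\frac A2O_j+\frac F{2k}$. Fix this $j$, and set $v=v_j$ and $r^2=F_j/(4\kappa p_j)\ge r_0^2$.

Call $z$ *useful* if $\mathbb E[\mathbf 1_{\mathcal B_j}\mathcal L_i(\Theta\cup\{z\})]\le F_j/2$. Adding a useful service lowers the loss by at least $F/(4k)$. Every $z$ within distance $r$ of $v$ is useful, since (2) bounds its loss on $\mathcal B_j$ by $2O_j+F_j/4\le F_j/2$. Members of $\Theta$ are not useful, so they are farther than $r$ from $v$.

**Lemma C.1.** *For $A=256\kappa$ and $\alpha=1/(128k\kappa)$, Screen$(\Theta,\alpha,r_0)$ returns a useful service with probability at least $\beta$.*

*Proof.* Let $G=\{i\in\mathcal B_j:\mathcal L_i(v)\le r^2/16\}$. Markov's inequality gives $\mathcal P(\mathcal B_j\setminus G)\le16O_j/r^2\le p_j/2$.

For $i\in G$ we have $\|\phi_i-v\|\le r/2$. So $\|z-v\|\ge r$ implies $\mathcal L_i(z)\ge r^2/8\ge2\mathcal L_i(v)$. Applied to the members of $\Theta$, this gives $\nu(G)\ge p_jr^2/(16F)\ge\alpha$. Combined with Lemma A.1, it shows that $H(z)$ is empty whenever $\|z-v\|\ge r$. By Lemma A.3, some $z_t$ is within $r$ of $v$ with probability at least $\beta$. ∎

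**Lemma C.2.** *Let $A=16$ and $\alpha=\varepsilon/(4k\kappa)$. Given $z\in\mathbb B$, one can compute a unit vector $\hat e$ at cost $d\alpha^{-O(q)}$, showing each visitor one menu of at most $D+1$ services. If $z$ is not useful, then $\langle\hat e,z-v\rangle\ge\frac\gamma4\|z-v\|$ with probability at least $\alpha^q/(8D)$.*

*Proof.* Define cohorts $U_t$ by independent Gaussian questions $(z,\xi_t)$ and uniform signs, all at the same point $z$. Choose $t<D$ uniformly. We estimate $B=\mathbb E[\mathbf 1_{U_t}h_i(z)]$ and return the normalized estimate.

*Estimation from single menus.* For a fresh Gaussian $\xi$, the quantity $\mathbf 1[i\in U_t]s_i(z,\xi)$ is a function of at most $D$ bits. Each bit indicates whether $i$ prefers $z$ to one perturbation of $z$. Expand this function as a multilinear polynomial. It has at most $2^D$ coefficients, each of absolute value at most $2^D$.

Ties have probability zero, because level sets of strictly convex functions are Lebesgue-null. So each monomial is the indicator that $i$ picks $z$ from a single menu, consisting of $z$ and the corresponding perturbations. Sample one monomial uniformly, rescale, and multiply by $\xi$. This gives an unbiased estimate of $B$ with second moment at most $16^Dd$. The mean of $d\alpha^{-O(q)}$ such estimates has error at most $\gamma\alpha^q/8$ with probability at least $1/2$.

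*Correlation.* Let $G=\{i\in\mathcal B_j:\mathcal L_i(z)\ge2\mathcal L_i(v)\}$. Since $0\in\Theta$, every $\mathcal L_i(\Theta)$ is at most $\kappa/2$. As $z$ is not useful, $F_j/2<2O_j+\frac\kappa2\mathcal P(G)$. Therefore $\mathcal P(G)\ge F_j/(2\kappa)\ge\alpha$.

Apply Lemma A.2 with $\nu=\mathcal P$. For our random $t$, the event $E_t$ has probability at least $\alpha^q/(4D)$. On this event, let $a$ and $b$ be the means of $h_i(z)$ over $U_t\cap G$ and $U_t$. By (3), $\|a-b\|^2<80/q^2\le\gamma^2/4$.

Let $e=(z-v)/\|z-v\|$. Since $\|z-v\|>r\ge r_0$, Lemma A.1 gives $\langle a,e\rangle\ge\gamma$, and so $\langle b,e\rangle\ge\gamma/2$. Now $B=\mathcal P(U_t)b$, with $\mathcal P(U_t)\ge\alpha^q$ and $\|b\|\le1$. An estimate with the above error thus gives $\langle\hat e,e\rangle\ge(3\gamma/8)/(1+\gamma/8)\ge\gamma/4$. ∎

**Lemma C.3.** *In the setting of Lemma C.2, let $J=\lceil64\gamma^{-2}\ln(72\kappa)\rceil$. With at most $J$ calls to that procedure, one can produce $J+1$ services that include a useful one with probability at least $\alpha^{O(qJ)}$.*

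*Proof.* Let $R=\operatorname{dist}(v,\Theta)\in(r_0,2\rho]$. By (2), $p_jR^2\le4(F_j+O_j)$, so $R^2\le18\kappa r^2$.

Choose $z_0\in\Theta$ uniformly. Choose $R_0$ uniformly from the numbers $2\rho,\rho,\rho/2,\dots$ that are at least $r_0$. With probability at least $1/(|\Theta|\log_2(4\rho/r_0))$, we have $\|z_0-v\|\le R_0\le2R$. The menus used below have size $O(k\log(\kappa/\varepsilon))$, so this probability is at least $\alpha^{O(1)}$.

Set $R_{n+1}^2=(1-\gamma^2/64)R_n^2$. With probability $1/2$ let $z_{n+1}=z_n$. Otherwise compute $\hat e$ at $z_n$, and let $z_{n+1}$ be the projection of $z_n-\frac\gamma8R_n\hat e$ onto $\mathbb B$.

Suppose that $z_n$ is not useful and $\|z_n-v\|\le R_n$. If $\|z_n-v\|\le R_n/2$, staying in place gives $\|z_{n+1}-v\|\le R_{n+1}$. Otherwise a successful call gives

$$\|z_{n+1}-v\|^2\le R_n^2\Big(1-\frac{\gamma^2}{32}+\frac{\gamma^2}{64}\Big)=R_{n+1}^2.$$

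So until a useful service appears, each step preserves the bound $\|z_n-v\|\le R_n$ with probability at least $\alpha^q/(16D)$. If the bound survives all $J$ steps, then $z_J$ is useful, because $R_J\le r$. ∎

**Proof of Theorem 3.4.** Run $n_0=\lceil8k\ln(\kappa/\varepsilon)\rceil$ rounds. In each round, repeat the procedure of Lemma C.1 for part (a), or that of Lemma C.3 for part (b). Use enough repetitions that, if $F\ge A\cdot\mathrm{OPT}+\varepsilon$, a useful candidate appears except with probability $\delta/(4n_0)$.

For every candidate $z$, estimate $\mathcal L(\Theta\cup\{z\})$ within $\varepsilon/(16k)$ by a median of means, with total failure probability $\delta/(4n_0)$ for the round. This takes $O(\sigma^2k^2/\varepsilon^2)$ ratings per candidate, times a logarithmic factor. Add the candidate with the smallest estimate.

While $F\ge A\cdot\mathrm{OPT}+\varepsilon$, a successful round leaves a loss of at most

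$$\Big(1-\frac1{4k}\Big)F+\frac\varepsilon{8k}\le\Big(1-\frac1{8k}\Big)F.$$

The initial loss is at most $\kappa/2$. So with probability at least $1-\delta/2$, the final menu has loss at most $A\cdot\mathrm{OPT}+\varepsilon$. Steps 3 and 4 of Algorithm 2 then return $k$ services with loss $O(\kappa A)\,\mathrm{OPT}+\delta$, by Lemma A.4.

The costs follow from $q=O(\sqrt\kappa)$ and $J=O(\kappa\log(2\kappa))$. No menu has more than $\max\{n_0,D\}+1$ services. ∎
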